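# The Critical Blocklength of Bandwidth-Compressed Gaussian Joint Source-Channel Coding at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission of $n$ Gaussian samples in $m\le n$ uses of a Gaussian channel is studied as the signal-to-noise ratio $s$ tends to zero. The bandwidth factor $m/n$ is bounded away from one and may be near zero. Uncoded transmission then falls short of the Shannon limit in the term of order $s^2$. It is shown that no code with $m=o(s^{-2}\ln(1/s))$ improves this term, and that the Shannon value of the term is attainable if and only if $ms^2/\ln(1/s)\to\infty$. The scheme attaining it sends a well-chosen projection of the source uncoded, together with a short digital index. For fidelity-quality profiles of small height and codes below the critical length, the minimum power is determined to second order. Finally, uncoded transmission is shown to be strictly suboptimal for every $m<n$ and every $s>0$.

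## I. Introduction

Suppose that $n$ independent unit-variance Gaussian samples are sent in $m\le n$ uses of an additive white Gaussian noise (AWGN) channel with power $P$ and noise variance $N$. Let $\kappa=m/n$, $Q=1/N$ and $s=PQ$. A code with distortion $D$ has *fidelity* $(1-D)/\kappa$. Shannon's converse bounds the fidelity by

$$\bar F_\kappa(s)=\frac{1-(1+s)^{-\kappa}}{\kappa}=s-\frac{1+\kappa}{2}s^2+O(s^3), \tag{1}$$

which tends to $\ln(1+s)$ as $\kappa\to0$. Sending $m$ of the samples uncoded gives

$$\frac{s}{1+s}=s-s^2+O(s^3). \tag{2}$$

Baniasadi and Tuncel [1] asked for the least power with which one encoder meets a profile $\mathcal F(Q)$ at every $Q$ as $\kappa\to0$. From (1) they obtained

$$P_{\min}(\mathcal F)\ge\sup_{Q>0}\frac{e^{\mathcal F(Q)}-1}{Q}. \tag{3}$$

Their two schemes lie at opposite extremes of delay. Uncoded transmission uses the channel once. It attains (3) for the rational profile with order one, because (1) and (2) agree to first order. Their dirty-paper scheme can attain $\ln(1+s)$ at any one chosen $Q$, but it uses unboundedly long blocks.

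We ask how far the optimality of the first scheme extends, and how long a code must be for (3) to be accurate. Let

$$m_*(s)=s^{-2}\ln(1/s).$$

As $s\to0$ with $\kappa$ bounded away from one, we prove the following.

- If $m/m_*(s)\to0$, the best fidelity is $s-s^2+o(s^2)$, the same as (2).
- The best fidelity is $\bar F_\kappa(s)-o(s^2)$ if and only if $m/m_*(s)\to\infty$.

For profiles of small height and codes below the critical length, this doubles the quadratic term in (3), and the new bound is tight to that order. We also show that the error term in the first statement cannot be dropped, since uncoded transmission is never exactly optimal when $m<n$. We do not determine the second-order coefficient when $m/m_*(s)$ has a finite positive limit.

Section II sets up notation and Section III discusses earlier work. Section IV proves the lower bound. Section V applies it to specific profiles and presents the coding schemes.

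## II. Preliminaries and Notation

We scale the noise to unit variance. The channel is $V=U+W$ with $U=f(X)\in\mathbb R^m$, where $X\sim\mathcal N(0,I_n)$ and $W\sim\mathcal N(0,I_m)$ are independent. Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathrm{KL}$ is relative entropy. We write $\gamma_s=\mathcal N(0,(1+s)I_m)$ and $\mathbb E[Z;\Omega]=\mathbb E[Z\mathbf 1_\Omega]$.

A decoder $\hat X$ has $n(1-D)=\mathbb E[2\langle X,\hat X\rangle-\|\hat X\|^2]$, and this is maximized by $\hat X=\mathbb E[X|V]$.

**Definition 1.** The best fidelity at blocklengths $(m,n)$ is
$$F_{m,n}(s)=\sup\Big\{\tfrac1m\,\mathbb E\|\mathbb E[X|V]\|^2:\ \mathbb E\|U\|^2\le ms\Big\}.$$
It is nondecreasing in $n$ and $s$. Its near-zero bandwidth limit is $F_m(s)=\lim_{n\to\infty}F_{m,n}(s)$.

**Definition 2.** $P^{(m)}_{\min}(\mathcal F)$ is the infimum of the $P$ for which there are encoders $\mathbb R^n\to\mathbb R^m$ of power at most $P$ whose fidelities at quality $Q$ have lower limit at least $\mathcal F(Q)$ as $n\to\infty$, for every $Q>0$.

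We use four standard facts. Below, $B$ is a standard Brownian motion and $V_t=tU+B_t$, with $B$ independent of the source. Thus $V_1=V$, and $V_t$ is a sufficient statistic for the path up to time $t$.

**(A) Rate-distortion bound.** If $Z\sim\mathcal N(0,I_d)$ and $G=\mathbb E\|\mathbb E[Z|T]\|^2$, then
$$2I(Z;T)\ge-d\ln(1-G/d)\ge G+\frac{G^2}{2d}.$$

**(B) I-MMSE relation [10].** If $(U,T)$ is independent of $B$, then
$$\frac{d}{dt}\,2I(U;V_t|T)=\mathbb E\|U-\mathbb E[U|T,V_t]\|^2.$$
In particular, $I(U;V_t|T)$ is concave in $t$.

**(C) Logarithmic Sobolev inequality [11].** If $\nu$ has a smooth positive density $r$ with respect to $\mathcal N(0,I)$, then $2\,\mathrm{KL}(\nu\|\mathcal N(0,I))\le\int\|\nabla\ln r\|^2d\nu$.

**(D) Entropy of a drift [12].** For an adapted process $v_t$, the law of $B_1+\int_0^1v_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1\|v_t\|^2dt$ with respect to $\mathcal N(0,I)$.

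## III. Related Work

Distortion-noise profiles are studied at infinite bandwidth in [2] and at near-zero bandwidth in [1]. In [3], schemes for the infinite-bandwidth problem are developed, including for a scalar source.

In [4], uncoded transmission is shown to be optimal for $\kappa=1$. General conditions for it to meet the Shannon limit are given in [5]. For mismatched bandwidth, [6] derives necessary conditions for optimal zero-delay mappings and optimizes them numerically.

In [7], finite-blocklength bounds and the dispersion are derived under an excess-distortion criterion. The converse closest to ours is [8], which bounds the expected distortion of a binary source over a binary channel by treating noise fluctuations as a change in channel quality. Lemma 2 below uses the same idea. These results concern a fixed channel, and they do not locate the blocklength at which coding overtakes uncoded transmission as $s\to0$.

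Several other devices are borrowed. Rotating two independent Gaussian copies, as in Lemma 3, is a standard way to prove Gaussian extremality [14]. Lemma 5 combines (D) with the mismatched-estimation identity of [13]. The random one-bit quantizer in Lemma 6 is that of [15]. Describing a source by the index of an extreme value appears in [9], and Theorem 3 uses flash signaling [16].

## IV. A Lower Bound on $P^{(m)}_{\min}(\mathcal F)$

**Theorem 1.** For every $\epsilon>0$ there is $c>0$ such that, whenever $0<s\le c$ and $m\le\min\{n,s^{-2.1}\}$,
$$\bar F_\kappa(s)-F_{m,n}(s)\ \ge\ \min\Big\{\Big(\frac{1-\kappa}{2}-\epsilon\Big)s^2,\ \frac{c\ln(1/s)}{m}\Big\}. \tag{4}$$

The proof shows that the decoder of a code violating (4) is nearly affine in the noise. Its slope may depend on the source, but the receiver can estimate the slope very accurately. Conveying a nonconstant quantity so accurately costs order $\ln(1/s)$ nats, so the slope must be nearly constant. The reconstruction then lies near a fixed $m$-dimensional subspace, where the matched-bandwidth bound applies.

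### A. Reduction to a Regular Sequence of Codes

For a given code, write
$$g(v)=\mathbb E[X|V=v],\quad G=\mathbb E\|g(V)\|^2,\quad E=ms,\quad L=ms^2,\quad \Gamma=m\bar F_\kappa(s)-G.$$
We abbreviate $g(V)$ to $g$ and let $\mu$ be the law of $V$.

Suppose that Theorem 1 fails for some $\epsilon$. Then there is a sequence of codes with $s\to0$, $L\le s^{-1/10}$, and
$$\Gamma<\Big(\frac{1-\kappa}2-\epsilon\Big)L,\qquad \Gamma=o(\ln(1/s)). \tag{5}$$
Until Theorem 1 is proved, limits refer to this sequence. We modify it in three steps, each preserving (5).

First, setting $U$ to zero outside a large ball changes $G$ arbitrarily little, and amplifying $U$ cannot decrease $G$. So we may assume that each $U$ is bounded and that $\mathbb E\|U\|^2=E$.

Second, if $L<1$, we run $\lceil1/L\rceil$ independent copies of the code side by side. This multiplies $m,n,L,\Gamma$ by the same factor and leaves $1\le L<2$ and $\Gamma<1$. So we may assume $L\ge1$, and hence $E\ge1/s$.

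Third, let $G(t)=\mathbb E\|\mathbb E[X|V_t]\|^2$ and $\Gamma(t)=m\bar F_\kappa(ts)-G(t)\ge0$. Let $t_0$ be the smallest minimizer of the continuous function $\Gamma(t)+(t-1)\Gamma(1)$ on $[1,2]$. Then $t_0<2$ and $\Gamma(t_0)\le\Gamma(1)$. Since $\bar F_\kappa'\le1$, for small $r>0$ we have
$$G(t_0+r)-G(t_0)\le r(E+\Gamma(1)).$$
Put $\mathbf C=\mathrm{Cov}(X,U|V_{t_0})$ and $\Sigma=\mathrm{Cov}(U|V_{t_0})$. Linear estimation from the increment $V_{t_0+r}-V_{t_0}$ shows that the left side is at least $r\,\mathbb E\,\mathrm{tr}[\mathbf C(I+r\Sigma)^{-1}\mathbf C^T]$. Letting $r\to0$ gives $\mathbb E\|\mathbf C\|^2\le E+\Gamma(1)$. We now replace $U$ by $\sqrt{t_0}\,U$ and $s$ by $t_0s$. The new decoder has Jacobian $\nabla g=\sqrt{t_0}\,\mathbf C$.

The resulting codes satisfy
$$E\to\infty,\qquad 1\le L=O(E^{1/10}),\qquad \mathbb E\|\nabla g\|^2\le E+L. \tag{6}$$
Since $\bar F_\kappa(s)\ge s-\frac{1+\kappa}2s^2$, (5) gives
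$$E-G\le(1-\epsilon)L. \tag{7}$$
By (A) and (5),
$$\begin{aligned}2\,\mathrm{KL}(\mu\|\gamma_s)&=m\ln(1+s)-2I(X;V)\\&\le n\ln\big[(1+s)^\kappa(1-G/n)\big]\le(1+s)^\kappa\,\Gamma=o(\ln E).\end{aligned} \tag{8}$$

Finally, define $K(t)=tE-2I(X;V_t)$. By (B), $K'(t)=\mathbb E\|\mathbb E[U|V_t]\|^2$ is nonnegative and nondecreasing. By (A) and (7), $K(1)\le L$.

### B. The Decoder Is Nearly Affine in the Noise

We first show that rare events carry little energy.

**Lemma 1.** (a) For $\lambda\ge1$, $\ \mathbb E[\|U\|^2;\|U\|^2>\lambda E]\le12\max\{L,E/\lambda\}$.

(b) If $\mathbb P(\Omega)\to0$, then $\mathbb E[\|g\|^2;\Omega]=o(E)$.

*Proof.* (a) Let $p>0$ be the probability of the event, and let $ms_1$ be the conditional mean of $\|U\|^2$ on it. Then $s_1\ge\lambda s$. Conditioning on the indicator of the event gives
$$2I(X;V)\le2\ln2+pm\ln(1+s_1)+(E-pms_1).$$
Hence $pm(s_1-\ln(1+s_1))\le K(1)+2\ln2\le3L$. Since $x-\ln(1+x)\ge\frac14x\min\{x,1\}$, we get $pms_1\le12L/\min\{\lambda s,1\}$. This is the claim, because $L/s=E$.

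(b) Let
$$\ell=\langle U,V\rangle-\tfrac12\|U\|^2-\langle X,g\rangle+\tfrac12\|g\|^2.$$
The pair $(X,V)$ has density $e^{\langle f(x),v\rangle-\|f(x)\|^2/2}$ with respect to the standard Gaussian law. Integrating first over $x$ gives $\mathbb Ee^{-\ell}=1$, so $\mathbb E\max\{-\ell,0\}\le1$.

Fix $\lambda\ge1$. The event $H=\{\|g\|^2>\lambda^2E\}$ is determined by $V$ and has probability at most $\lambda^{-2}$. Using (a),
$$\begin{aligned}\mathbb E[\|g\|^2;H]&=\mathbb E[2\langle X,g\rangle-\|g\|^2;H]\\&=\mathbb E[\|U\|^2+2\langle U,W\rangle-2\ell;H]\\&\le E/\lambda+12\max\{L,E/\lambda\}+2\sqrt E+2.\end{aligned}$$
Thus $\mathbb E[\|g\|^2;\Omega]\le\lambda^2E\,\mathbb P(\Omega)+13E/\lambda+o(E)$. Since $\lambda$ is arbitrary, (b) follows. ∎

Next, the receiver recovers little of the channel input, even on a slightly better channel.

**Lemma 2.** With $\eta=E^{-3/4}$, we have $K(1+\eta)/\eta=O(E^{7/8})$.

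*Proof.* Let $\lambda=E^{1/8}$ and $U^\circ=U\mathbf 1\{\|U\|^2\le\lambda E\}$. By Lemma 1, $\tau:=\mathbb E\|U-U^\circ\|^2=O(E^{7/8})$. Put $k(t)=\mathbb E\|\mathbb E[U^\circ|V_t]\|^2$, so that $|\sqrt{k(t)}-\sqrt{K'(t)}|\le\sqrt\tau$.

The quantity $k(t)$ is the maximum of $\mathbb E[2\langle U^\circ,\varphi\rangle-\|\varphi\|^2]$ over functions $\varphi$ of $\sqrt t\,U+W$ with $\|\varphi\|^2\le\lambda E$. The integrand lies in $[-3\lambda E,\lambda E]$. The laws of $(U,\sqrt t\,U+W)$ at $t=1\pm\eta$ are within total variation distance $2\eta\,\mathbb E\|U\|/\sqrt{2\pi}\le\eta\sqrt E$. Therefore
$$k(1+\eta)\le k(1-\eta)+4\lambda\eta E^{3/2}.$$
Also, $K'(1-\eta)\le K(1)/\eta\le L/\eta$. Combining these bounds,
$$K'(1+\eta)\le4L/\eta+8\lambda\eta E^{3/2}+6\tau=O(E^{7/8}).$$
The claim follows from $K(1+\eta)\le L+\eta K'(1+\eta)$. ∎

In a digital code, the reconstruction is essentially determined by the source. The next lemma shows that the opposite holds here.

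**Lemma 3.** $\mathbb E\|\mathbb E[g|X]\|^2=O(E^{15/16})$.

*Proof.* Write $X=(X'+X'')/\sqrt2$ with $X',X''$ independent standard Gaussian vectors. Let
$$J(t)=2I(X'';V_t|X')=2I(X;V_t)-2I(X';V_t).$$
By (B), $J$ is concave. Independence and symmetry give $J(t)\ge2I(X'';V_t)=2I(X';V_t)$. Hence
$$J(t)\ge\tfrac12\big(tE-K(t)\big). \tag{9}$$
Since $\mathbb E[X'|V]=\mathbb E[X''|V]=g/\sqrt2$, fact (A) gives
$$J(1)\le E-G/2\le(E+L)/2. \tag{10}$$
By concavity, (9), (10) and Lemma 2,
$$J(\tfrac12)\le J(1)-\frac{J(1+\eta)-J(1)}{2\eta}\le\frac E4+O(E^{7/8}). \tag{11}$$

Split the observation into $Y_1=V_{1/2}$ and $Y_2=V_1-V_{1/2}$. These are i.i.d. given $(X',X'')$. From (9) and (11),
$$2I(Y_1;Y_2|X')=2J(\tfrac12)-J(1)=O(E^{7/8}), \tag{12}$$
$$2I(X';Y_1)=\tfrac E2-K(\tfrac12)-J(\tfrac12)\ge\tfrac E4-O(E^{7/8}). \tag{13}$$

Let $a_i=\mathbb E[X''|X',Y_i]$. Let $q$ be the density of $X$ given $Y_i$, relative to the standard Gaussian law. The corresponding density of $X'$ is $r(x')=\mathbb E\,q((x'+Z)/\sqrt2)$ with $Z\sim\mathcal N(0,I_n)$. Differentiating the Gaussian kernel gives $\nabla\ln r(X')=a_i$. By (C) and (13),
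$$\mathbb E\|a_i\|^2\ge E/4-O(E^{7/8}). \tag{14}$$
By (A), we also have $\mathbb E\|a_i\|^2\le J(\frac12)\le E$.

Next put
$$\chi=\mathbb E\langle a_1,a_2\rangle=\mathbb E\|\mathbb E[a_1|X',X'']\|^2.$$
Jensen's inequality gives $\mathbb E[e^{\langle a_1,z\rangle}|X']\le e^{\|z\|^2/2}$ for every $z$. Apply the Donsker–Varadhan inequality, conditionally on $X'$, to the function $\theta\langle a_1,a_2\rangle-\theta^2\|a_2\|^2/2$. It yields
$$I(Y_1;Y_2|X')\ge\theta\chi-\theta^2E/2.$$
With $\theta=\chi/E$, (12) gives $\chi=O(E^{15/16})$.

Finally, let $a=\mathbb E[X''|X',Y_1,Y_2]$. By (A), $\mathbb E\|a\|^2\le J(1)$. Orthogonality of conditional expectations, (7), (10) and (14) give
$$\mathbb E\|a-g/\sqrt2\|^2=\mathbb E\|a\|^2-G/2\le L,$$
$$\mathbb E\|a-a_1-a_2\|^2=\mathbb E\|a\|^2-2\,\mathbb E\|a_1\|^2+2\chi=O(E^{15/16}).$$
So $g/\sqrt2$ is within mean square $O(E^{15/16})$ of $a_1+a_2$. The conditional mean of $a_1+a_2$ given $(X',X'')$ has mean square $4\chi$. Since $\mathbb E[g|X',X'']=\mathbb E[g|X]$, the claim follows. ∎

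Define the $n\times m$ *slope matrix* $A=\mathbb E[\nabla g(V)|X]$.

**Lemma 4.** We have
$$\mathbb E\|\nabla g(V)-A\|^2=O(E^{15/16}),\qquad \mathbb E\|A\|^2\ge E-O(E^{15/16}).$$
Moreover, $\|\Pi A\|^2\le\mathbb E[\|\Pi g\|^2|X]$ for every fixed orthogonal projection $\Pi$.

*Proof.* Given $X$, expand $W\mapsto g(U+W)$ in Hermite polynomials. The degree-zero part is $\mathbb E[g|X]$ and the degree-one part is $AW$. The last claim is therefore Bessel's inequality.

Let $w_k$ be the mean square of the degree-$k$ part, averaged over $X$. Then $\sum_kw_k=G$ and $\sum_kkw_k=\mathbb E\|\nabla g\|^2$. By (6) and (7),
$$\begin{aligned}\mathbb E\|\nabla g-A\|^2=\sum_{k\ge2}kw_k&\le2\sum_{k\ge1}(k-1)w_k\\&=2\big(\mathbb E\|\nabla g\|^2-G+w_0\big)\le4L+2w_0.\end{aligned}$$
Lemma 3 gives $w_0=O(E^{15/16})$, which proves the first claim. The second follows from $\mathbb E\|A\|^2=w_1=G-w_0-\sum_{k\ge2}w_k$. ∎

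### C. Accurately Conveyed Quantities Are Nearly Constant

The next two lemmas hold for every bounded input $U$, whatever its power. As before, $\mu$ is the law of $U+W$.

**Lemma 5.** $\mathrm{KL}(\gamma_s\|\mu)\le(1+s)^2\,\mathrm{KL}(\mu\|\gamma_s)$.

*Proof.* Let $\hat U_t=\mathbb E[U|V_t]$ and $b_t=\hat U_t-\frac{s}{1+st}V_t$. Orthogonality gives
$$\mathbb E\|b_t\|^2=\frac{\mathbb E\|U\|^2+ms^2t}{(1+st)^2}-\mathbb E\|U-\hat U_t\|^2.$$
Integrating and using (B),
$$\int_0^1\mathbb E\|b_t\|^2dt=\frac{\mathbb E\|U\|^2-ms}{1+s}+m\ln(1+s)-2I(U;V)=2\,\mathrm{KL}(\mu\|\gamma_s).$$

The innovation process $\tilde B_t=V_t-\int_0^t\hat U_r\,dr$ is a Brownian motion, and
$$d\Big(\frac{V_t}{1+st}\Big)=\frac{d\tilde B_t+b_t\,dt}{1+st}.$$
Hence
$$Z:=U+B_1-\int_0^1\frac{1+s}{1+st}\,b_t\,dt=(1+s)\int_0^1\frac{d\tilde B_t}{1+st}$$
has law $\gamma_s$. Apply (D) conditionally on $U$, and then use the convexity of relative entropy. This gives
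$$\mathrm{KL}(\gamma_s\|\mu)\le\frac{(1+s)^2}2\int_0^1\mathbb E\|b_t\|^2dt.\qquad∎$$

**Lemma 6.** Let $s\le1$. Let $T$ be a function of $X$ and $\hat T$ a function of $V$, both with values in a Euclidean space. If $\mathbb E\|T-\hat T\|^2\le\delta$ with $0<\delta<1$, then there is a deterministic $T_0$ such that
$$\mathbb E\min\{\|T-T_0\|,1\}\le C\,\frac{1+\mathrm{KL}(\mu\|\gamma_s)}{\ln(1/\delta)},$$
where $C$ is an absolute constant.

*Proof.* Write $R=\mathrm{KL}(\mu\|\gamma_s)$. First consider a binary function $S$ of $X$ and a guess $\hat S(V)$ with error probability $p_e$. Let $p_i=\mathbb P(S=i)$ and $q=\min_ip_i$. We claim that
$$q\ln(1/p_e)\le8(R+1). \tag{15}$$

We may assume $q>0$. Let $\mu_i$ be the law of $V$ given $S=i$. Then
$$\sum_ip_i\,\mathrm{KL}(\mu_i\|\gamma_s)=R+I(S;V)\le R+\ln2.$$
One of the two values $i$ has $\gamma_s(\hat S\ne i)\ge\frac12$, while $\mu_i(\hat S\ne i)\le p_e/p_i$. Data processing and Lemma 5, applied to $\mu_i$, give
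$$p_i\Big(\frac12\ln\frac{p_i}{p_e}-\ln2\Big)\le p_i\,\mathrm{KL}(\gamma_s\|\mu_i)\le4(R+\ln2).$$
Since $-p_i\ln p_i\le1/e$, this proves (15).

Now let $\psi(z)=(-1)^{\lfloor\langle z,\xi\rangle+\theta\rfloor}$, where $\xi$ is standard Gaussian and $\theta$ is uniform on $[0,1]$, independently of everything else. Then
$$\mathbb P(\psi(z)\ne\psi(z'))=\mathbb E\,\mathrm{dist}(\langle z-z',\xi\rangle,2\mathbb Z).$$
This lies between $c_0\min\{\|z-z'\|,1\}$ and $\|z-z'\|$, for an absolute constant $c_0>0$.

For each realization of $\psi$, apply (15) to $S=\psi(T)$ and $\hat S=\psi(\hat T)$. The mean of $p_e$ is at most $\sqrt\delta$. Thus $p_e\le\delta^{1/4}$ except with probability $\delta^{1/4}$, and
$$\mathbb Eq\le\delta^{1/4}+\frac{32(R+1)}{\ln(1/\delta)}\le\frac{36(R+1)}{\ln(1/\delta)}.$$
For an independent copy $T'$ of $T$,
$$c_0\,\mathbb E\min\{\|T-T'\|,1\}\le\mathbb P(\psi(T)\ne\psi(T'))\le2\,\mathbb Eq.$$
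Take $T_0$ to be a value of $T'$ that does at least as well as the average. ∎

### D. Completing the Lower Bound

*Proof of Theorem 1.* Apply Lemma 6 to $T=A/\sqrt E$ and $\hat T=\nabla g(V)/\sqrt E$. By Lemma 4 we may take $\delta=O(E^{-1/16})$. By (8), there are deterministic matrices $A_0$ such that $\|A-A_0\|^2/E\to0$ in probability.

Let $\Pi$ be the projection onto an $m$-dimensional subspace containing the columns of $A_0$. For fixed $\zeta>0$, the event $\Omega=\{\|A-A_0\|^2>\zeta E\}$ is determined by $X$ and has vanishing probability. By Lemmas 4 and 1(b),
$$\mathbb E\|(I-\Pi)A\|^2\le\zeta E+\mathbb E[\|g\|^2;\Omega]=\zeta E+o(E).$$
Since $\zeta$ is arbitrary, Lemma 4 gives
$$G_1:=\mathbb E\|\Pi g\|^2\ge\mathbb E\|\Pi A\|^2\ge(1-o(1))E.$$

The vectors $\Pi X$ and $(I-\Pi)X$ are independent. Applying (A) to each,
$$m\ln(1+s)\ge2I(\Pi X;V)+2I((I-\Pi)X;V)\ge G+\frac{G_1^2}{2m}.$$
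The left side is $E-(\frac12-o(1))L$, and $E^2/m=L$. Hence $E-G\ge(1-o(1))L$, contradicting (7). ∎

**Corollary 1.** For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. If $0\le\mathcal F\le\beta\le c$ and $m\le c\,m_*(\beta)$, then
$$\sup_{Q>0}\frac{\mathcal F(Q)+(1-\epsilon)\mathcal F(Q)^2}{Q}\ \le\ P^{(m)}_{\min}(\mathcal F)\ \le\ \sup_{Q>0}\frac{\mathcal F(Q)}{Q(1-\mathcal F(Q))}. \tag{16}$$

*Proof.* The upper bound is the power needed by uncoded transmission.

For the lower bound, fix $Q$ with $y=\mathcal F(Q)>0$, and let $s=y+(1-\epsilon)y^2\le2\beta$. Since $m_*$ is decreasing on $(0,1)$, for small $c$ we may apply Theorem 1 with $\epsilon/2$, and the first term in (4) is the smaller one. Letting $n\to\infty$,
$$F_m(s)\le\ln(1+s)-\frac{1-\epsilon}2s^2=y-\frac\epsilon2y^2+O(y^3)<y.$$
Every admissible power therefore satisfies $PQ>s$. ∎

The numerator in (3) is $\mathcal F+\frac12\mathcal F^2+O(\mathcal F^3)$. For codes below the critical length, the correct quadratic coefficient is thus $1$.

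## V. Analysis for Specific Profiles

### A. Scaled Rational Profile with Order Two

Take the order-two profile of [1], scaled to height $\beta$:
$$\mathcal F(Q)=\beta\,\frac{\alpha Q^2}{1+\alpha Q^2}.$$
The right side of (16) equals $\beta\sqrt\alpha/(2\sqrt{1-\beta})$. Evaluating the left side at $Q=1/\sqrt\alpha$ gives the same first two terms. Hence, as $\beta\to0$ with $m=o(m_*(\beta))$,
$$P^{(m)}_{\min}(\mathcal F)=\sqrt\alpha\,\Big(\frac\beta2+\frac{\beta^2}4+o(\beta^2)\Big).$$
The bound (3) gives only $\sqrt\alpha\,(\beta/2+\beta^2/8+O(\beta^3))$.

### B. Step Profile

Now let $\mathcal F(Q)=\beta\,\mathbf 1\{Q\ge Q_1\}$. The fidelity of an encoder is nondecreasing in $Q$, so
$$Q_1P^{(m)}_{\min}(\mathcal F)=\inf\{s:F_m(s)\ge\beta\}. \tag{17}$$
This profile will show that the order of the blocklength in Corollary 1 cannot be increased.

The scheme is as follows. Split the channel uses as $m=k+d$. Fix $n\times k$ matrices $O_1,\dots,O_M$ with orthonormal columns, and codewords $c_1,\dots,c_M\in\{\pm\sqrt s\}^d$. The encoder finds
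$$S=\arg\max_j\|O_j^TX\|.$$
It sends $c_S$ in $d$ uses. In the other $k$ uses it sends $\sqrt{s/v}\,O_S^TX$, where $v=\mathbb E\|O_S^TX\|^2/k$. The power is exactly $s$.

The receiver picks the index $\hat S$ of largest correlation, breaking ties at random. From the analog output $Y\in\mathbb R^k$ it forms
$$\hat X=\frac{\sqrt{sv}}{1+s}\,O_{\hat S}Y.$$

The index only identifies a subspace in which the source happens to be strong. For $\kappa\approx0$, an index of $ms^2/4$ nats raises the variance in that subspace to about $1+s$. It occupies only a fraction $s/2$ of the channel uses. The net gain of $s^2/2$ is the gap between (1) and (2).

**Theorem 2.** For every $\kappa_0<1$ there is $C$ such that, for $m\le\kappa_0n$ and $0<s\le\frac12$,
$$\bar F_\kappa(s)-F_{m,n}(s)\le C\Big(s\sqrt{\frac{\ln(1/s)}m}+s^3\Big).$$

*Proof.* Put $L=ms^2$ and $\epsilon=C_0(\sqrt{\ln(1/s)/L}+s)$, where $C_0$ is large in terms of $\kappa_0$. Implied constants below do not depend on $C_0$. It suffices to bound the gap by $O(\epsilon s^2)$. Uncoded transmission has gap at most $s^2$, so we may assume $\epsilon\le1/10$. Then $s$ is small and $L$ is large. Choose
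$$d=\lceil(1-\kappa)ms/2\rceil,\qquad M=\lfloor e^{(1/2-2\epsilon)ds}\rfloor,$$
and draw all the $O_j$ and $c_j$ independently and uniformly.

*The index.* The correlation of the transmitted codeword with the output is $\mathcal N(ds,ds)$. The correlation $Z$ of any other codeword satisfies
$$\mathbb Ee^Z=(e^{s/2}\cosh s)^d\le e^{(1+s)ds/2}.$$
Comparing all correlations with the threshold $(1-\epsilon)ds$ bounds the average error probability by
$$p_e\le e^{-\epsilon^2ds/2}+e^{-(\epsilon-s/2)ds}\le s^2.$$
The last step uses $\epsilon^2ds\ge C_0^2(1-\kappa_0)\ln(1/s)/2$.

*The fidelity.* Averaged over the codewords, $\hat S$ depends on the source and the matrices only through $S$, and every index has error probability $p_e$. Replacing $O_j$ by $-O_j$ changes neither $S$ nor $v$. Hence $\langle X,\hat X\rangle$ has mean zero on $\{\hat S\ne S\}$. The average fidelity is therefore
$$(1-2p_e)\,\frac km\,\frac s{1+s}\,\bar v, \tag{18}$$
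where $\bar v$ is the mean of $v$ over the matrices.

*The variance.* Let $r=k/n$, so that $\kappa-s\le r\le\kappa$. The ratios $\rho_j=\|O_j^TX\|^2/\|X\|^2$ are i.i.d. and independent of $X$. Each has the law of $\chi_k^2/(\chi_k^2+\chi_{n-k}^2)$, with independent chi-square variables. Thus $\bar v=\mathbb E\max_j\rho_j/r$.

For large $j$ and $0\le x\le\sqrt j/8$, Stirling's formula applied to the chi-square density gives
$$-\ln\mathbb P\big(\pm(\chi_j^2-j)\ge x\sqrt{2j}\big)\le\frac{x^2}2+O\Big(\ln(2+x)+\frac{x^3}{\sqrt j}\Big). \tag{19}$$
Put $u=(1-3\epsilon)s$. We have $\rho_1\ge r(1+(1-r)u)$ whenever
$$\chi_k^2\ge k+k(1-r)u\quad\text{and}\quad\chi_{n-k}^2\le n-k-k(1-r)u.$$
The corresponding values of $x^2$ in (19) are $k(1-r)^2u^2/2$ and $kr(1-r)u^2/2$. So the probability $p$ of this event satisfies
$$-\ln p\le\frac{k(1-r)u^2}4+O(\ln L+sL)\le(1-5\epsilon)\frac{(1-\kappa)L}4+O(\ln L+sL).$$
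On the other hand, $\ln M\ge(1-4\epsilon)(1-\kappa)L/4-1$. Since $\epsilon L\ge C_0(\sqrt L+sL)$, for large $C_0$ we obtain
$$\ln(Mp)\ge\epsilon(1-\kappa)L/8\ge\ln(1/s).$$
All $M$ trials therefore fail with probability at most $e^{-1/s}\le s^2$. Hence
$$\bar v\ge(1-s^2)\big(1+(1-\kappa)(1-3\epsilon)s\big).$$

Substituting in (18) and using $1/m\le s^2$, the average fidelity is at least
$$s\Big(1-\frac{1-\kappa}2s-s+(1-\kappa)s-O(\epsilon s)\Big)=s-\frac{1+\kappa}2s^2-O(\epsilon s^2).$$
Some realization does at least as well, and (1) completes the proof. ∎

Theorems 1 and 2 give the two statements in the Introduction. If $m/m_*(s)\to0$, the first term in (4) is eventually the smaller one, so (2) is optimal to second order. If $m/m_*(s)\to\infty$, Theorem 2 makes the gap $o(s^2)$. If $m/m_*(s)$ is bounded along a subsequence, both terms in (4) are at least a constant times $s^2$ along it.

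Letting $n\to\infty$ in both theorems and applying them for $s\in[\beta,2\beta]$ in (17) gives the following.

**Corollary 2.** For the step profile, let $\beta\to0$ and let $m$ depend on $\beta$. If $m/m_*(\beta)\to0$, then
$$Q_1P^{(m)}_{\min}(\mathcal F)=\beta+\beta^2+o(\beta^2).$$
The value $\beta+\frac12\beta^2+o(\beta^2)$ given by (3) is attained if and only if $m/m_*(\beta)\to\infty$.

### C. Strict Suboptimality of Uncoded Transmission

Uncoded transmission is exactly optimal for the rational profile with order one [1], where the binding constraint is at $Q\to0$. In view of Theorem 1, one might expect it to be exactly optimal among short codes for a low step as well. It is not.

**Theorem 3.** For all $1\le m<n$ and all $s>0$, $\ F_{m,n}(s)>s/(1+s)$.

*Proof.* It suffices to treat $(m,n)=(1,2)$, since the other $m-1$ uses can carry further samples uncoded.

Fix $\sqrt{1+s}<b<a<1+s$ and let $x\to\infty$. Let $p=\mathbb P(X_2>x)=e^{-x^2/2+O(\ln x)}$. Send $U=ax$ if $X_2>x$, and $U=\sqrt{s'}X_1$ otherwise, where $(1-p)s'+pa^2x^2=s$. Then
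$$s'=s-pa^2x^2+O(p)\le s.$$
The decoder outputs $(0,x)$ if $V>bx$, and $(\sqrt{s'}\,V/(1+s'),0)$ otherwise.

Given $X_2\le x$, we have $V\sim\mathcal N(0,1+s')$. The event $V>bx$ then has probability at most $e^{-b^2x^2/(2(1+s))}$. Since $b^2>1+s$, its effect on $\mathbb E[2\langle X,\hat X\rangle-\|\hat X\|^2]$ is $o(p)$. So the event $X_2\le x$ contributes
$$(1-p)\frac{s'}{1+s'}+o(p)=\frac s{1+s}-\frac{pa^2x^2}{(1+s)^2}+O(p).$$

Given $X_2>x$, the event $V\le bx$ has probability at most $e^{-(a-b)^2x^2/2}$. So the event $X_2>x$ contributes at least $(1-o(1))px^2$. The fidelity is therefore at least
$$\frac s{1+s}+px^2\Big(1-\frac{a^2}{(1+s)^2}-o(1)\Big),$$
which exceeds $s/(1+s)$ for large $x$. ∎
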